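\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\bm{1}}
\newcommand{\vk}{\bm{k}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\mG}{\mathbf{\Gamma}}
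\newcommand{\mSig}{\mathbf{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Generalization behavior of optimal rounding and the role of greediness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OPTQ rounds the weights of a neural network by greedily reducing a regularized squared error on a calibration dataset. George and Saab showed that, once the regularization parameter is comparable to the largest squared column norm of the data, stochastic OPTQ is within a constant factor of round-to-nearest on every test distribution. We ask whether this guarantee survives when the same objective is minimized exactly. It does not. For $N$ weights in uniformly random position relative to the grid, the worst-case loss of the exact minimizer is a factor of order $N^{1/3}$. If only the Gram--Schmidt norms of the data are controlled, which is all that OPTQ needs, the order is $N^{1/2}$. We prove matching upper and lower bounds in both cases. In the second case we also determine the whole tradeoff: coming within a factor $1+\varepsilon$ of the optimal objective costs a factor of order $\min\{1/\varepsilon,\sqrt N\}$ in worst-case generalization error.
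\end{abstract}

\section{Introduction}

Post-training quantization reduces the cost of storing and running a neural network by moving its weights to a coarse grid. Most methods choose the grid point with the help of a calibration dataset, aiming to keep the output of each neuron on that dataset nearly unchanged. With a ridge penalty added, this is an integer least-squares problem. The standard solver is OPTQ, or GPTQ~\citep{frantar}, which makes one greedy pass over the weights.

The calibration error of OPTQ was analyzed by \citet{zhang}, and \citet{birnick} and \citet{chen} identified the algorithm with Babai's approximation to the closest lattice vector. Since it is only an approximation, much effort has gone into stronger solvers. These use coordinate descent~\citep{behdin,nair}, repeated randomized decoding~\citep{wang}, or beam search~\citep{cha}. There are signs that a stronger solver need not give a better model. \citet{birnick} cautions that lattice reduction could overfit, and \citet{zhao} find in experiments that lowering the calibration error often raises held-out perplexity.

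\citet{george} proved two generalization guarantees for OPTQ. The first concerns test points from the calibration distribution. It uses only the value of the regularized objective, so it passes to every solver that does at least as well as OPTQ. The second concerns \emph{all} test distributions. It says that, with enough regularization, stochastic OPTQ is never more than a constant factor worse than rounding each weight to the nearest grid point. Its proof uses the order in which OPTQ makes its decisions. This suggests a question. \emph{Is the second guarantee a property of the regularized objective, or is it lost when that objective is minimized too well?}

We show that it is lost, and we find by how much. Our results come in three parts. First, under the condition on the regularization proposed by \citet{george}, the exact minimizer loses a factor of order $N^{1/3}$ in the worst case, where $N$ is the number of weights. Second, we prove a sharp counterpart, for the exact minimizer, of their bound on positive semi-definite quadratic forms. Third, we determine the worst-case price of solving the calibration problem to any given accuracy. Before this work, the only bound we know of for the exact minimizer was the factor $N$ that follows from the value of the objective.

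Geometrically, these are statements about the covariance matrix of the Voronoi cell of a lattice. \citet{zamir} showed that this matrix is a multiple of the identity for the best lattice quantizers. Closest to our work, \citet[Corollary 1.4]{milman} showed that its operator norm has no dimension-free bound in terms of the shortest dual vector. That argument goes through the trace. In our normalization the average eigenvalue is always bounded, and the issue is how far individual eigenvalues can exceed it.

Several ideas in the proofs have earlier sources. The lower bounds adapt the balance between a deterministic cost and a random gain of order $\sqrt n$ used by \citet{larkin} and \citet{imry}. The $N^{1/3}$ upper bound controls the displacement of a minimizer by the fluctuations of the minimum value, as \citet{newman} do in first-passage percolation. Lemma~\ref{lem:repair} is the sequential coupling argument of \citet{marton} and \citet{talagrand}, carried out along the update directions of OPTQ.

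\subsection{Notation}

Vectors are bold lowercase letters and matrices are bold uppercase letters. The $i$-th column of $\mX$ is $\mX_i$, the all-ones vector is $\one$, and $\vy_{<i}$ lists the coordinates of $\vy$ before the $i$-th. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm, and $\preceq$ for the Loewner order. For a scalar random variable, $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. Reduction modulo $1$ acts on each coordinate, logarithms are natural, and $\log_+=\max\{\log,0\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

\section{Setting}

Fix a calibration matrix $\mX\in\R^{m\times N}$, a regularization parameter $\lambda>0$, and a step size $\delta>0$. A \emph{quantizer} is a possibly randomized rule, which may depend on $\mX$ and $\lambda$, that maps $\vw\in\R^N$ to $\vq\in\delta\Z^N$. As in \citet{george}, there is no clipping. The error is $\vr=\vq-\vw$, and the calibration objective is
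\begin{equation}\label{eq:objective}
\|\mX\vr\|^2+\lambda\|\vr\|^2=\|\Xt\vr\|^2=\vr^\T\mH\vr,
\qquad
\Xt=\begin{pmatrix}\mX\\ \sqrt\lambda\,\mI\end{pmatrix},\quad \mH=\Xt^\T\Xt .
\end{equation}

Throughout, $\vw$ is uniform on $[-\delta/2,\delta/2)^N$. This is the model in which \citet[Appendix C]{george} analyze round-to-nearest (RTN). It also describes any fixed weight vector when the grid has an independent uniform offset in each coordinate. Some randomness is needed for the comparison to be meaningful, since for the worst $\vw$ even RTN has squared error $N\delta^2/4$ in one direction.

We measure a quantizer by its \emph{worst-case generalization error}
\begin{equation}
\rho(\vq)=\sup_{\vz}\frac{\E|\vz^\T\vw-\vz^\T\vq|^2}{\delta^2\,\E\|\vz\|^2}
=\frac{\|\E\,\vr\vr^\T\|_{\op}}{\delta^2}.
\end{equation}
The supremum is over nonzero test vectors $\vz$ that have finite second moment and are independent of $(\vw,\vq)$. RTN has $\rho=1/12$. Every quantizer has $\E r_i^2\ge\delta^2/12$ for each $i$, and hence $\rho\geq1/12$.

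\subsection{OPTQ}

Let $\vv^{(i)}$ minimize $\|\Xt\vv\|^2$ subject to $\vv_{<i}=\bm 0$ and $v_i=1$, and let $d_i$ be the minimum value. The vectors $\Xt\vv^{(i)}$ are the Gram--Schmidt vectors of the columns of $\Xt$, taken from last to first. In particular, they are orthogonal. At step $i$, OPTQ adds a multiple $\alpha_i\vv^{(i)}$ to its working vector so as to round the $i$-th coordinate. Its final error is $\vr=\sum_i\alpha_i\vv^{(i)}$. We use the parameters
\begin{equation}
D=\max_i d_i,\qquad \kappa=\frac D\lambda,\qquad \theta=\frac{\max_i\|\mX_i\|^2}{\lambda},
\end{equation}
which satisfy $1\le\kappa\le1+\theta$.

For stochastic OPTQ, \citet[Theorem 3.3 and Corollary 3.4]{george} prove that
\begin{equation}\label{eq:gs}
\E\big[(\Xt\vr)^\T\mA\Xt\vr\big]\le\frac{\delta^2}{4}D\tr\mA\quad\text{for all }\mA\succeq0,
\qquad\text{and hence}\qquad \rho\le\frac\kappa4 .
\end{equation}
They recommend $\lambda\gtrsim\max_i\|\mX_i\|^2$, that is, $\theta\lesssim1$, which makes $\rho$ bounded. In our model the $\alpha_i$ of deterministic OPTQ are independent and uniform on $[-\delta/2,\delta/2]$, because the number rounded at step $i$ is $w_i$ plus a function of $\vw_{<i}$. So \eqref{eq:gs} also holds for deterministic OPTQ, with $12$ in place of $4$.

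\subsection{Optimal rounding}

\emph{Optimal rounding} returns a minimizer $\vq^*$ of \eqref{eq:objective}, which is almost surely unique. Its error $\vr^*=\vq^*-\vw$ is uniform on the Voronoi cell
\begin{equation}\label{eq:voronoi}
\mathcal V=\{\vr\in\R^N:\ 2|\vk^\T\mH\vr|\le\vk^\T\mH\vk\ \text{ for all }\vk\in\delta\Z^N\}.
\end{equation}
In particular, $\vr^*$ and $-\vr^*$ have the same law. Comparison with deterministic OPTQ gives
\begin{equation}\label{eq:Phi}
\Phi:=\delta^{-2}\,\E\|\Xt\vr^*\|^2\le ND/12 .
\end{equation}
The \emph{excess} of a quantizer is $\Delta(\vq)=\delta^{-2}\,\E\|\Xt\vr\|^2-\Phi\geq0$. Since $\Phi\ge N\lambda/12$, for bounded $\kappa$ an excess of $\varepsilon ND$ means that the expected objective is $1+\Theta(\varepsilon)$ times the optimum.

\section{Main results}

The bound \eqref{eq:Phi} alone gives $\rho(\vq^*)\le\kappa N/12$, while \eqref{eq:gs} would suggest $\rho(\vq^*)\lesssim\kappa$. Our first theorem shows that neither is the right order.

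\begin{theorem}\label{thm:main}
For every $\mX$ and $\lambda>0$,
\begin{equation}\label{eq:main_upper}
\rho(\vq^*)\le\min\big\{(1+\theta)^{4/3}N^{1/3},\ (1+\theta)N^{1/2}\big\}.
\end{equation}
Conversely, for every $N\ge2$ and $\theta_0>0$ there are $\mX$ and $\lambda$ with $\theta\le\theta_0$ and
\begin{equation}\label{eq:main_lower}
\rho(\vq^*)\ge c\min\big\{\theta_0^{4/3}N^{1/3},\ \theta_0N^{1/2}\big\}.
\end{equation}
\end{theorem}

The two bounds agree up to an absolute constant for all $N$ and all $\theta_0\ge1$. Thus, at $\lambda=\max_i\|\mX_i\|^2$, deterministic OPTQ is within a factor $2$ of RTN on every test distribution, while the worst-case factor for the exact minimizer of its objective is $\Theta(N^{1/3})$. The first term of \eqref{eq:main_upper} is proved in Appendix~\ref{app:upper}, the second follows from Corollary~\ref{cor:test} below, and \eqref{eq:main_lower} is proved in Appendix~\ref{app:lower}.

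The example behind \eqref{eq:main_lower} is simple, and we describe it informally for $\theta_0=1$. Take $n$ features that sum to zero on the calibration data, and repeat each one $s$ times, so that $N=ns$. Raising the total error of every group by a common constant is invisible to $\mX$, and it costs about $n/s$ in the penalty. It also changes how the $n$ group totals line up with the grid, which can lower the objective by about $\sqrt n$. When $s\approx\sqrt n$, optimal rounding takes this trade. The result is a squared error of about $n/s=N^{1/3}$ in the direction $\one/\sqrt N$. OPTQ cannot take the trade, because it commits to each weight before looking at the later ones.

The second theorem is the counterpart of \eqref{eq:gs}. It makes no assumption on the column norms.

\begin{theorem}\label{thm:psd}
For every $\mX$, every $\lambda>0$, and every positive semi-definite $\mA\in\R^{(m+N)\times(m+N)}$,
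\begin{equation}\label{eq:psd}
\E\big[(\Xt\vr^*)^\T\mA\Xt\vr^*\big]\le\frac{\delta^2}{4}D\sqrt{N\,\|\mA\|_{\op}\tr\mA}\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:psd}. The right side of \eqref{eq:psd} is the geometric mean of the bound \eqref{eq:gs} for stochastic OPTQ and the bound $\delta^2DN\|\mA\|_{\op}/4$ that holds for optimal rounding at every $\vw$. The next corollary shows that this interpolation is sharp at every rank.

\begin{corollary}\label{cor:test}
Let $\vz$ be a test vector with $\mSig=\E\,\vz\vz^\T$. Then
\begin{equation}\label{eq:test}
\E|\vz^\T\vw-\vz^\T\vq^*|^2\le\frac{\delta^2\kappa}{4}\sqrt{N\,\|\mSig\|_{\op}\tr\mSig}\,.
\end{equation}
In particular, $\rho(\vq^*)\le\kappa\sqrt N/4$. For every integer $1\le k\le N/2$, there are $\mX$ and $\lambda$ with $\kappa=4$, and a $\mSig$ proportional to a projection of rank $k$, for which the left side of \eqref{eq:test} is at least $c$ times the right side.
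\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:psd} with $\mA=\Xt\mH^{-1}\mSig\mH^{-1}\Xt^\T$, for which $\Xt^\T\mA\Xt=\mSig$. Since $\|\Xt\mH^{-1}\|_{\op}^2\le1/\lambda$, we have $\|\mA\|_{\op}\le\|\mSig\|_{\op}/\lambda$ and $\tr\mA\le\tr\mSig/\lambda$. The examples are given in Appendix~\ref{app:lower}.
\end{proof}

In the example with $k=1$, the test vector is a standard basis vector. Optimal rounding then moves one weight by order $N^{1/4}$ grid steps in root mean square. On the same data, stochastic OPTQ moves every weight by $O(\sqrt{\log N})$ steps with high probability~\citep[Corollary 3.5]{george}.

Practical solvers stop short of the exact minimum. Our last theorem describes everything between OPTQ and optimal rounding.

\begin{theorem}\label{thm:tradeoff}
Let $N\ge2$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] For every $\mX$ and $\lambda>0$, there is a quantizer with $\Delta(\vq)\le\varepsilon ND/7$ and
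\[
\E\big[(\Xt\vr)^\T\mA\Xt\vr\big]\le\frac{\delta^2}{\varepsilon}D\tr\mA\quad\text{for all }\mA\succeq0 .
\]
In particular, $\rho(\vq)\le\kappa/\varepsilon$.
\item[(b)] There are $\mX$ and $\lambda$ with $\kappa=4$ such that every quantizer with $\Delta(\vq)\le c\,\varepsilon ND$ has
$\rho(\vq)\ge c\min\{\varepsilon^{-1},N^{1/2}\}$.
\item[(c)] There are $\mX$ and $\lambda$ with $\theta\le1$ such that every quantizer with $\Delta(\vq)\le c\,\varepsilon ND$ has
$\rho(\vq)\ge c\min\{\varepsilon^{-1/2},N^{1/3}\}$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:psd}, and parts (b) and (c) in Appendix~\ref{app:lower}. Together with Corollary~\ref{cor:test}, parts (a) and (b) show that, over instances with $\kappa\le4$, the worst-case price of relative accuracy $\varepsilon$ is $\Theta(\min\{1/\varepsilon,\sqrt N\})$. The lower bounds apply to every solver that reaches the stated accuracy, even one that is told the test distribution. Part (a) is an existence statement, and we do not claim that its quantizer is efficient.

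\section{Choosing \texorpdfstring{$\lambda$}{lambda}}

\subsection{Theory}

\citet{george} ask for two things of $\lambda$. One is $\lambda\gtrsim\max_i\|\mX_i\|^2$. The other is $\lambda\gtrsim R^2\log N$, where the rows of $\mX$ are independent samples of norm at most $R$. Imposing the second condition does not remove our examples.

To see this, take an example $(\mX,\lambda)$ from Proposition~\ref{prop:repeat} or~\ref{prop:lever}, with $m_0$ rows. Draw $m$ of its rows independently and uniformly, and use the parameter $\lambda m/m_0$. This parameter eventually exceeds any fixed multiple of $R^2\log N$. The new regularized Gram matrix, multiplied by $m_0/m$, converges almost surely to $\mH\succ0$. Optimal rounding for the sample therefore has excess tending to zero for $\mH$. Both propositions allow a positive excess, so their conclusions hold for all large $m$. The loss is thus not a consequence of having too few samples.

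A dimension-free guarantee for optimal rounding requires much heavier regularization.

\begin{remark}
Suppose a rule $\lambda=\beta_N\max_i\|\mX_i\|^2$ is to keep $\rho(\vq^*)$ bounded over all $N$ and $\mX$, for this $\lambda$ and all larger ones. Then \eqref{eq:main_lower} with $\theta_0=1/\beta_N$ forces $\beta_N\gtrsim N^{1/4}$. For OPTQ, $\beta_N=1$ is enough.
\end{remark}

\subsection{An example}

The constants in our general lower bounds are small, and we have not tried to optimize them. For data that are isotropic apart from being centered, the effect can be stated with explicit constants. Optimal rounding then loses at least the square of the factor that OPTQ can lose.

\begin{proposition}\label{prop:square}
Fix $0<\lambda\le1$, and let $\mX=\mI-\one\one^\T/N$ and $\vz=\one/\sqrt N$. Deterministic OPTQ satisfies $\E|\vz^\T\vr|^2\le(1+1/\lambda)\,\delta^2/12$ for every $N$, whereas
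\[
\liminf_{N\to\infty}\ \E|\vz^\T\vr^*|^2\ge(1+1/\lambda)^2\,\frac{\delta^2}{12}.
\]
\end{proposition}

The proof is at the end of Appendix~\ref{app:lower}. \citet{frantar} set $\lambda$ to one percent of the mean diagonal entry of $\mX^\T\mX$, which here tends to $0.01$. At $\lambda=0.01$, the error of OPTQ on this test vector is at most $101$ times that of RTN. The error of optimal rounding is asymptotically at least $10201$ times that of RTN.

\section{Conclusion}

The guarantee that OPTQ enjoys on arbitrary test distributions depends on its greediness as well as on its regularization. Exact minimization loses a factor $\Theta(N^{1/3})$ in the worst case when the column norms are controlled, and $\Theta(N^{1/2})$ when only the Gram--Schmidt norms are. Every sufficiently accurate solver inherits part of this loss.

We have not settled three related cases. Theorem~\ref{thm:main} leaves a gap as $\theta\to0$, so we do not know whether $\lambda\approx N^{1/4}\max_i\|\mX_i\|^2$ suffices. We have no upper bound matching Theorem~\ref{thm:tradeoff}(c) at intermediate $\varepsilon$. Finally, we do not know whether $\rho(\vq^*)$ is bounded under the stronger condition $\lambda\ge\|\mX\|_{\op}^2$.

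\appendix

\section{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

In all the appendices we rescale so that $\delta=1$. Define
\[
F(\vw)=\min_{\vq\in\Z^N}(\vq-\vw)^\T\mH(\vq-\vw).
\]
This function is Lipschitz and $\Z^N$-periodic, with $\E F(\vw)=\Phi$ and $\nabla F=-2\mH\vr^*$ almost everywhere. Taking $\vk$ to be a standard basis vector in \eqref{eq:voronoi} shows that $|\partial_iF|\le H_{ii}$.

\begin{lemma}\label{lem:shift}
For every fixed $\vy\in\R^N$,
\[
\E|F(\vw+\vy)-F(\vw)|^2\le\frac1\pi\sum_{i=1}^N|y_i|\,H_{ii}^2 .
\]
\end{lemma}

\begin{proof}
For real $t$, the quantity $|e^{2\pi \mathrm{i}t}-1|$ is at most $2$ and at most $2\pi|t|$, so its square is at most $4\pi|t|$. For $\vk\in\Z^N$ we have $|k_i|\le k_i^2$, and so $|\vk^\T\vy|\le\sum_i|y_i|k_i^2$. Two applications of Parseval's identity give
\[
\E|F(\vw+\vy)-F(\vw)|^2
\le4\pi\sum_i|y_i|\sum_{\vk\in\Z^N}k_i^2|\hat F(\vk)|^2
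=\frac1\pi\sum_i|y_i|\,\E(\partial_iF)^2 .
\]
The bound $|\partial_iF|\le H_{ii}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main_upper}]
Fix a unit vector $\vz$, and set
\[
Y=\vz^\T\vr^*,\qquad T=\|Y\|_{L^2},\qquad \vu=\mH^{-1}\vz,\qquad a=\vz^\T\mH^{-1}\vz .
\]
Using $\vq^*(\vw)$ as a candidate at the point $\vw+t\vu$ gives
\[
F(\vw)-F(\vw+t\vu)\ge2tY-t^2a .
\]
Take $t=T/a$. By the symmetry of $Y$ and the triangle inequality in $L^2$,
\[
\E|F(\vw)-F(\vw+t\vu)|^2
\ge\E(2tY-t^2a)_+^2
=\tfrac12\E(2t|Y|-t^2a)_+^2
\ge\tfrac12(2tT-t^2a)^2=\frac{T^4}{2a^2}.
\]
Comparing this with Lemma~\ref{lem:shift} at $\vy=t\vu$, we obtain
\[
T^3\le\frac2\pi\,a\sum_i|u_i|H_{ii}^2 .
\]
Now $a\le1/\lambda$, $\sum_i|u_i|\le\sqrt N/\lambda$, and $H_{ii}\le(1+\theta)\lambda$. Hence $T^3\le(1+\theta)^2\sqrt N$. Maximizing over $\vz$ gives the first term in \eqref{eq:main_upper}. The second follows from \eqref{eq:test} and $\kappa\le1+\theta$.
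\end{proof}

\section{Proof of Theorem~\ref{thm:psd} and Theorem~\ref{thm:tradeoff}(a)}\label{app:psd}

Write $\Xt=\mathbf O\mH^{1/2}$, where $\mathbf O$ has orthonormal columns. Replacing $\mA$ by $\mathbf O^\T\mA\mathbf O$ increases neither its trace nor its norm. We may therefore take $\Xt=\mH^{1/2}$ and $\mA\in\R^{N\times N}$ in this appendix. Let
\[
\mG=\E\big[(\Xt\vr^*)(\Xt\vr^*)^\T\big],\qquad\text{so that}\qquad\tr\mG=\Phi .
\]

Both proofs shrink the Voronoi cell in chosen directions and then correct the result so that it is again uniform modulo $1$. The first lemma gives the cost of the correction.

\begin{lemma}\label{lem:repair}
Let $\vx$ be a random vector such that $\vx\bmod1$ has a density $p$ on $[0,1)^N$, and let $h=\int p\log p$. There is a random vector $\vxi$, determined by $\vx$, such that $(\vx+\vxi)\bmod1$ is uniform,
\[
\E\|\Xt\vxi\|^2\le\frac{Dh}8,\qquad\text{and}\qquad
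\E\big[(\Xt\vxi)^\T\mA\Xt\vxi\big]\le\frac D4\tr\mA\quad\text{for all }\mA\succeq0 .
\]
\end{lemma}

\begin{proof}
Put $\vy=\vx\bmod1$, and consider the conditional law of $y_i$ given $\vy_{<i}$. Let $\Psi_i$ be its distribution function, let $\nu_i$ be its total variation distance from the uniform law, and let $h_i$ be its relative entropy with respect to the uniform law. The chain rule gives $\sum_i\E h_i=h$, and Pinsker's inequality gives $\nu_i^2\le h_i/2$. Define
\[
\beta_i=\Psi_i(y_i)-y_i-\E[\Psi_i(y_i)-y_i\mid\vy_{<i}],
\qquad
\vxi=\sum_{i=1}^N\beta_i\vv^{(i)} .
\]
Modulo $1$, the $i$-th coordinate of $\vx+\vxi$ is $\Psi_i(y_i)$ plus a function of $\vy_{<i}$. It is therefore uniform conditionally on $\vy_{<i}$. The earlier coordinates are, modulo $1$, functions of $\vy_{<i}$. Hence $(\vx+\vxi)\bmod1$ is uniform.

Any two values of $t\mapsto\Psi_i(t)-t$ on $[0,1]$ differ by at most $\nu_i$. So the $\beta_i$ are martingale differences with
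\[
\E[\beta_i^2\mid\vy_{<i}]\le\nu_i^2/4\le\min\{h_i/8,\,1/4\}.
\]
It follows that $\E\|\Xt\vxi\|^2=\sum_id_i\,\E\beta_i^2\le Dh/8$. Likewise,
\[
\E\big[(\Xt\vxi)^\T\mA\Xt\vxi\big]\le\frac14\sum_i(\Xt\vv^{(i)})^\T\mA\Xt\vv^{(i)}\le\frac D4\tr\mA,
\]
because the vectors $\Xt\vv^{(i)}$ are orthogonal and have squared norm at most $D$. This last step is the one used in \citet[Lemma B.1]{george}.
\end{proof}

The second lemma says that a shrunken cell does not overlap its integer translates. This needs an argument, because the shrunken cell need not lie inside $\mathcal V$.

\begin{lemma}\label{lem:shrink}
Let $\mS$ be symmetric with $0\prec\mS\preceq\mI$, and let $\vx=\Xt^{-1}\mS\Xt\vr^*$. Then Lemma~\ref{lem:repair} applies to $\vx$ with $h=-\log\det\mS$.
\end{lemma}

\begin{proof}
Suppose that $\vr$ and $\vr'$ are interior points of $\mathcal V$ whose images under $\Xt^{-1}\mS\Xt$ differ by a nonzero $\vk\in\Z^N$. Then $\Xt(\vr-\vr')=\mS^{-1}\Xt\vk$, so
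\[
\vk^\T\mH(\vr-\vr')=(\Xt\vk)^\T\mS^{-1}\Xt\vk\ge\vk^\T\mH\vk .
\]
This contradicts the strict inequalities in \eqref{eq:voronoi} for $\vr$ and $\vr'$. Since $\mathcal V$ has volume $1$, it follows that $\vx\bmod1$ is uniform on a set of volume $\det\mS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
By homogeneity, assume $\|\mA\|_{\op}=1$. Take $\mS=(\mI-\mA/2)^{1/2}$, and let $\vx$ and $\vxi$ be given by the two lemmas. Since $-\log(1-t/2)\le t\log2$ on $[0,1]$, we have $h\le\frac{\log2}{2}\tr\mA$. Also,
\[
\Phi':=\E\|\Xt\vx\|^2=\Phi-\tfrac12\tr(\mA\mG).
\]
The candidate $\vq=\bm0$ shows that $F(\vx+\vxi)\le\|\Xt(\vx+\vxi)\|^2$. The left side has mean $\Phi$, because $\vx+\vxi$ is uniform modulo $1$. The triangle inequality in $L^2$ then gives $\sqrt\Phi\le\sqrt{\Phi'}+\sqrt{Dh/8}$. Therefore
\[
\tr(\mA\mG)=2(\Phi-\Phi')\le4\sqrt\Phi\,\big(\sqrt\Phi-\sqrt{\Phi'}\big)\le\sqrt{2\Phi Dh}\le\sqrt{(\log2)\,\Phi D\tr\mA}\,.
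\]
We conclude by \eqref{eq:Phi} and the inequality $(\log2)/12<1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(a)]
Let $\gamma_1\ge\dots\ge\gamma_N>0$ be the eigenvalues of $\mG$. Applying Theorem~\ref{thm:psd} to the projection onto the first $j$ eigenvectors gives $\gamma_j\le(D/4)\sqrt{N/j}$. Let $\mS$ have the same eigenvectors as $\mG$, with eigenvalues $\min\{1,\sqrt{D/(4\varepsilon\gamma_j)}\}$. Then $\mS\mG\mS\preceq\frac{D}{4\varepsilon}\mI$, and
\[
h=\frac12\sum_j\log_+\frac{4\varepsilon\gamma_j}{D}
\le\frac14\sum_j\log_+\frac{\varepsilon^2N}{j}
\le\frac14\int_0^{\varepsilon^2N}\log\frac{\varepsilon^2N}{t}\,dt=\frac{\varepsilon^2N}{4}.
\]

Take $\vx$ and $\vxi$ from the two lemmas. Given $\vw$, draw $\vr$ from the conditional law of $\vx+\vxi$ given that $\vx+\vxi\equiv-\vw$ modulo $1$, and return $\vq=\vw+\vr\in\Z^N$. Both $\vx+\vxi$ and $-\vw$ are uniform modulo $1$, so $\vr$ has the same law as $\vx+\vxi$. Using $\E\|\Xt\vx\|^2\le\Phi\le ND/12$, we get
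\[
\Delta(\vq)\le\Big(\sqrt\Phi+\varepsilon\sqrt{ND/32}\Big)^2-\Phi
\le\varepsilon ND\Big(\frac2{\sqrt{384}}+\frac1{32}\Big)\le\frac{\varepsilon ND}7 .
\]
For $\mA\succeq0$, the triangle inequality also gives
\[
\E\big[(\Xt\vr)^\T\mA\Xt\vr\big]\le\Big(\sqrt{D/(4\varepsilon)}+\sqrt{D/4}\Big)^2\tr\mA\le\frac D\varepsilon\tr\mA .
\]
The bound on $\rho$ follows by choosing $\mA$ as in the proof of Corollary~\ref{cor:test}.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

In each of our examples, a single scalar shifts $n$ independent rounding problems at once. The next lemma shows that a shift of size $b$ can gain order $b\sqrt n$, and no more. Set $c_0=2^{-14}$.

\begin{lemma}\label{lem:gain}
Let $n,s\ge1$ be integers and let $0\le\lambda_0\le\sqrt s$, where $\lambda_0=0$ is allowed only if $s=1$. In $\R^s$, define
\[
\mH_0=\lambda_0\mI+\one\one^\T,\qquad
\vu=\mH_0^{-1}\one=\frac{\one}{s+\lambda_0},\qquad
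f(\vy)=\min_{\vk\in\Z^s}(\vk-\vy)^\T\mH_0(\vk-\vy).
\]
Let $\vy^{(1)},\dots,\vy^{(n)}$ be independent and uniform modulo $1$, and put $G(x)=\sum_{j}f(\vy^{(j)}+x\vu)$ for $x\in\R$.
\begin{enumerate}
\item[(i)] Every random variable $\tau$, which may depend on $G$, satisfies $\E|G(\tau)-G(0)|\le48\sqrt n\,\|\tau\|_{L^2}$.
\item[(ii)] For every fixed $0<b\le1/4$, we have $\E\min\{G(0),G(b)\}\le\E G(0)-c_0b\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vr=\vk-\vy$ be the optimal error in the definition of $f(\vy)$, and let $Y(\vy)=\one^\T\vr$. The function $G$ is Lipschitz, with $G'(x)=-2\sum_jY(\vy^{(j)}+x\vu)$ for almost every $x$. When $\vy$ is uniform modulo $1$, the variable $Y$ is symmetric and is itself uniform modulo $1$. Hence $\prob[Y\ge1/4]\ge1/4$.

We claim that $\prob[Y\ge1/2+t]\le e^{-2t^2}$ for $t>0$. By \eqref{eq:voronoi},
\[
\lambda_0r_i+Y\le(1+\lambda_0)/2\qquad\text{for each }i .
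\]
This proves the claim if $\lambda_0=0$. Otherwise, $Y\ge1/2+t$ forces $r_i\le1/2-t/\lambda_0$. Thus $r_i\le\zeta_i$, where $\zeta_i$ is the largest number that is congruent to $-y_i$ and at most $1/2-t/\lambda_0$. In particular, $\sum_i\zeta_i\ge Y>0$. The $\zeta_i$ are independent and uniform on an interval of length $1$ centered at $-t/\lambda_0$. By Hoeffding's inequality, their sum is positive with probability at most $\exp(-2st^2/\lambda_0^2)\le e^{-2t^2}$. This proves the claim.

Integrating the tail gives $\E(|Y|-1/2)_+^4\le\int_0^\infty8t^3e^{-2t^2}dt=1$, so $\|Y\|_{L^4}\le3/2$. A sum of $n$ independent copies of a centered variable $Z$ has fourth moment at most $3n^2\,\E Z^4$. Consequently,
\begin{equation}\label{eq:slope}
\|G'(x)\|_{L^4}\le3^{1/4}\cdot3\sqrt n\le4\sqrt n .
\end{equation}

For (i), we may assume that $a=\|\tau\|_{L^2}$ is positive and finite. Pointwise,
\[
|G(\tau)-G(0)|\le(1+|\tau|/a)^{3/2}\int_\R|G'(x)|\,(1+|x|/a)^{-3/2}\,dx .
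\]
The first factor has $L^{4/3}$ norm at most $4^{3/4}<3$. By \eqref{eq:slope} and Minkowski's inequality, the integral has $L^4$ norm at most $16a\sqrt n$. H\"older's inequality gives (i).

For (ii), let $W=G(0)-G(b)$, which is a sum of $n$ independent centered terms. The $j$-th term is at least $2bY(\vy^{(j)})-b^2\one^\T\vu$, and $\one^\T\vu\le1$. So this term is at least $b/4$ with probability at least $1/4$. Hence $\|W\|_{L^2}\ge b\sqrt n/8$, while \eqref{eq:slope} gives $\|W\|_{L^4}\le4b\sqrt n$. By H\"older's inequality,
\[
\E W_+=\tfrac12\E|W|\ge\frac{\|W\|_{L^2}^3}{2\|W\|_{L^4}^2}\ge2^{-14}\,b\sqrt n .
\]
Since $\min\{G(0),G(b)\}=G(0)-W_+$, this proves (ii).
\end{proof}

We use two families of examples. In the first, the shift is shared among all the weights.

\begin{proposition}\label{prop:repeat}
Let $N=ns$ and $0<\lambda\le\sqrt s$. Let $\mX$ consist of $s$ copies of each column of the $n\times n$ matrix $\mI-\one\one^\T/n$, so that $\|\mX_i\|^2\le1$. Every quantizer with $\Delta(\vq)\le(c_0^2/8)\min\{\sqrt n,\,s/\lambda\}$ satisfies
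\[
\rho(\vq)\ge c\min\{n/s,\ s/\lambda^2\}.
\]
\end{proposition}

\begin{proof}
Split $\vw$ and $\vr$ into $n$ groups $\vw^{(j)},\vr^{(j)}\in\R^s$, one for each repeated column. Apply Lemma~\ref{lem:gain} with $\lambda_0=\lambda$ and $\vy^{(j)}=\vw^{(j)}$. Completing the square shows that, for every $x\in\R$,
\begin{equation}\label{eq:complete}
\sum_j(\one^\T\vr^{(j)}-x)^2+\lambda\|\vr\|^2
=\sum_j(\vr^{(j)}-x\vu)^\T\mH_0(\vr^{(j)}-x\vu)+\mu x^2,
\qquad\mu=\frac{n\lambda}{s+\lambda}.
\end{equation}
The minimum of the left side over $x$ is $\|\Xt\vr\|^2$, and it is attained at $\tau=\one^\T\vr/n$. The minimum of the right side over $\vq$ is $G(x)+\mu x^2$. Thus
\begin{equation}\label{eq:reduce}
\|\Xt\vr\|^2\ge G(\tau)+\mu\tau^2\quad\text{for every quantizer},
\qquad
\|\Xt\vr^*\|^2=\min_x\,[G(x)+\mu x^2].
\end{equation}

Let $b=(c_0/2)\min\{1,\,s/(\lambda\sqrt n)\}$, so that $\mu b\le c_0\sqrt n/2$. Restricting $x$ to $\{0,b\}$ and using Lemma~\ref{lem:gain}(ii) gives $\Phi\le\E G(0)-c_0b\sqrt n/2$. The hypothesis says that $\Delta(\vq)\le c_0b\sqrt n/4$. Hence
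\[
\E[G(0)-G(\tau)]\ge c_0b\sqrt n/4,
\]
and Lemma~\ref{lem:gain}(i) yields $\|\tau\|_{L^2}\ge c_0b/192$. For $\vz=\one/\sqrt N$ we have $|\vz^\T\vr|^2=(n/s)\tau^2$, which gives the result.
\end{proof}

In the second family, one weight controls the shift. Index the coordinates by $0,1,\dots,n$, write $\vr=(r_0,\vr')$, and similarly for $\vw$ and $\vq$. Set $C_0=4/c_0$.

\begin{proposition}\label{prop:lever}
For every $n\ge1$ and $0<\sigma\le1$, there is $\eta\in[0,1/4]$ with $n\eta^2\le C_0\sigma^2\sqrt n$ for which the following holds. Let $\mM$ be an $n\times n$ lower triangular integer matrix with unit diagonal, and suppose that
\[
\vr^\T\mH\vr=\sigma^2r_0^2+\|\mM\vr'-\eta r_0\one\|^2 .
\]
Then every quantizer with $\Delta(\vq)\le c_0\sqrt n/16$ has $\E r_0^2\ge c\sqrt n/\sigma^2$.
\end{proposition}

\begin{proof}
Let $J=\lfloor\sqrt{c_0}\,n^{1/4}/(4\sigma)\rfloor$. If $J=0$, then $\sqrt n/\sigma^2<16/c_0$. In this case we take $\eta=0$ and use $\E r_0^2\ge1/12$. Otherwise $J\ge\sqrt{c_0}\,n^{1/4}/(8\sigma)$, and $\eta=1/(4J)$ satisfies the stated bounds.

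The vector $\vy=\mM\vw'-\eta w_0\one$ is uniform modulo $1$. So Lemma~\ref{lem:gain} applies, with $s=1$ and $\lambda_0=0$, to $G(x)=\sum_j\dist(y_j+x,\Z)^2$. We have
\[
\mM\vr'-\eta r_0\one=\mM\vq'-(\vy+\eta q_0\one),
\]
and $\mM\vq'$ ranges over all of $\Z^n$. For fixed $q_0$, the smallest value of the objective is therefore $\sigma^2(q_0-w_0)^2+G(\eta q_0)$.

Restrict $q_0$ to $\{0,J\}$. Since $(J-w_0)^2\le w_0^2+2J^2$ and $2\sigma^2J^2\le c_0\sqrt n/8$, Lemma~\ref{lem:gain}(ii) with $b=1/4$ gives
\[
\Phi\le\sigma^2/12+\E G(0)-c_0\sqrt n/8 .
\]
On the other hand, every quantizer has expected objective at least $\sigma^2/12+\E G(\eta q_0)$. The hypothesis thus implies $\E[G(0)-G(\eta q_0)]\ge c_0\sqrt n/16$. By Lemma~\ref{lem:gain}(i), $\|q_0\|_{L^2}\ge c_0J/192$. Finally, $|r_0|\ge|q_0|/2$, because $q_0$ is an integer and $|w_0|\le1/2$.
\end{proof}

We will also combine examples into a block diagonal $\mH$. The restriction of a quantizer to one block is a randomized quantizer for that block, since the other weights are independent. The total excess is the sum of the excesses of the blocks. Each of these is nonnegative, and each is zero for optimal rounding.

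\begin{proof}[Proof of \eqref{eq:main_lower}]
If $\theta_0\le N^{-1/4}$, the claim follows from $\rho\ge1/12$.

Suppose next that $N^{-1/4}\le\theta_0\le\sqrt N$. Put
\[
\lambda=1/\theta_0,\qquad s_0=(N/\theta_0^2)^{1/3},\qquad s=\lceil s_0\rceil,\qquad n=\lfloor N/s\rfloor .
\]
Then $\max\{1,\lambda^2\}\le s_0\le\sqrt N$, so $s\le\min\{2s_0,N\}$ and $n\ge N/(2s)$. Use the matrix of Proposition~\ref{prop:repeat}, padded with zero columns. It has $\theta\le\theta_0$, and
\[
\frac ns\ge\frac{N}{8s_0^2}=\frac{\theta_0^{4/3}N^{1/3}}8,
\qquad
\frac s{\lambda^2}\ge s_0\theta_0^2=\theta_0^{4/3}N^{1/3}.
\]

Now let $C_1=(1+C_0)(1+2C_0)$. For $\sqrt N\le\theta_0\le C_1\sqrt N$, the example for $\theta_0=\sqrt N$ suffices. For larger $\theta_0$, use Proposition~\ref{prop:lever} with $n=N-1$, $\mM=\mI$, and $\sigma^2=C_1/\theta_0\le N^{-1/2}$. Then $n\eta^2\le C_0$, and
\[
\|\vr\|^2\le(1+2n\eta^2)r_0^2+2\|\vr'-\eta r_0\one\|^2\le\frac{1+2C_0}{\sigma^2}\,\vr^\T\mH\vr .
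\]
We may therefore take $\lambda=\sigma^2/(1+2C_0)$ and $\mX=(\mH-\lambda\mI)^{1/2}$. These satisfy $\|\mX_i\|^2\le H_{ii}\le1+C_0=\theta_0\lambda$, and the proposition gives $\rho(\vq^*)\ge c\,\theta_0\sqrt N$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:test} and Theorem~\ref{thm:tradeoff}]
In Proposition~\ref{prop:lever}, take $\sigma=1$, and let $\mM$ have ones on and below the diagonal. Then $\mH=\mB^\T\mB$, where $\mB\vr=(r_0,\mM\vr'-\eta r_0\one)$. The matrix $\mB$ is lower triangular with unit diagonal, so $d_i=1$ for every $i$. Its inverse is the map
\[
\bm\alpha\mapsto(\alpha_0,\ \alpha_1+\eta\alpha_0,\ \alpha_2-\alpha_1,\ \dots,\ \alpha_n-\alpha_{n-1}),
\]
which has norm at most $2$. Hence $\mH\succeq\mI/4$.

Form a direct sum of $k$ such blocks, padded to size $N$ with an identity block, and again call it $\mH$. With $\lambda=1/4$ and $\mX=(\mH-\mI/4)^{1/2}$, we have $D=1$ and $\kappa=4$.

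For Corollary~\ref{cor:test}, take $n=\lfloor N/k\rfloor-1\ge N/(4k)$. Let $\vz$ be uniform on the $k$ standard basis vectors at the zeroth coordinates of the blocks. Then $\E|\vz^\T\vr^*|^2\ge c\sqrt{N/k}$, while the right side of \eqref{eq:test} equals $\sqrt{N/k}$.

For Theorem~\ref{thm:tradeoff}(b), take $n=\min\{\lfloor\varepsilon^{-2}\rfloor,N-1\}$ and $k=\lfloor N/(n+1)\rfloor\ge N/(4n)$. If $\Delta(\vq)\le c_0\varepsilon N/64$, then some block has excess at most $c_0\varepsilon n/16\le c_0\sqrt n/16$. Proposition~\ref{prop:lever} gives $\rho(\vq)\ge c\sqrt n$, as required.

For Theorem~\ref{thm:tradeoff}(c), use instead the blocks of Proposition~\ref{prop:repeat}, with $\lambda=1$, $s=\lfloor\min\{\varepsilon^{-1/2},N^{1/3}\}\rfloor$, and $n=s^2$. Take $\lfloor N/s^3\rfloor\ge N/(2s^3)$ of them and pad with zero columns, so that $\theta\le1$ and $D\le2$. If $\Delta(\vq)\le c_0^2\varepsilon ND/32$, then some block has excess at most $c_0^2\varepsilon s^3/8\le c_0^2s/8$. Proposition~\ref{prop:repeat} gives $\rho(\vq)\ge cs$.
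\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
The bound for OPTQ follows from $\rho\le\kappa/12$ and $\kappa\le1+1/\lambda$.

For optimal rounding, we are in the setting of Proposition~\ref{prop:repeat} with $s=1$ and $n=N$. Let $\tau=\one^\T\vr^*/N$. By \eqref{eq:reduce} and Lemma~\ref{lem:gain}(i),
\[
\frac{N\lambda}{1+\lambda}\,\E\tau^2\le\E[G(0)-G(\tau)]\le48\sqrt N\,\|\tau\|_{L^2},
\]
so $\|\tau\|_{L^2}\to0$. The pair $(\vq^*,\tau)$ minimizes \eqref{eq:complete}, so $q_i^*$ is an integer nearest to $w_i+\tau/(1+\lambda)$. Thus $|q_i^*|\le1+|\tau|$, and $q_i^*=0$ unless $|w_i|\ge1/2-|\tau|$. It follows that $\E|q_i^*|\to0$ uniformly in $i$. Since $(\mH\vr^*)_i=(1+\lambda)(q_i^*-w_i)-\tau$, we obtain
\[
\E[w_i(\mH\vr^*)_i]\to-\frac{1+\lambda}{12}\qquad\text{uniformly in }i .
\]

For $j\ne i$ we have $\E[w_j(\mH\vr^*)_i]=0$, because $(\mH\vr^*)_i=-\partial_iF/2$ integrates to zero over $w_i$. Using $\mH\vz=\lambda\vz$, we conclude that
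\[
\lambda\,\E[(\vz^\T\vw)(\vz^\T\vr^*)]=\frac1N\sum_i\E[w_i(\mH\vr^*)_i]\to-\frac{1+\lambda}{12}.
\]
The result follows from the Cauchy--Schwarz inequality and $\E|\vz^\T\vw|^2=1/12$.
\end{proof}

\end{document}
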